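\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Sharp Sample Sizes for Estimating All Rates of Cancer Recurrence
from Neutral Mutations in Single Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many cells of one recurrent tumor must be sequenced to learn the
dynamics that produced it. In the branching model of Leder, Sun, Wang and Zhang,
$n$ drug-sensitive cells decline under treatment and acquire resistance at rate
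$n^{-\alpha}$, $0<\alpha<1$. Existing estimators need a count of all resistant
clones and do not separate the birth and death rates of sensitive cells. We let
each daughter cell gain a Poisson number of neutral mutations, with unknown mean,
and observe only $n$, the recurrence time, and the error-free genotypes of $m$
random resistant cells, without clone labels. Given a separation condition on the
untreated tumor and a cutoff for recognizing related cells, explicit estimators
recover $\alpha$, the neutral mutation rate, and the birth and death rates of
resistant cells when $m\gg n^{(1-\alpha)/2}$. They recover all parameters when
$m\gg n^{(1-\alpha)/2}\log n$. Both sample sizes are minimax optimal when the
initial cells may carry private mutations with an unknown distribution. If the
untreated tumor grew as a birth-death process with unknown rates and $\alpha$
exceeds an explicit bound, the separation condition holds and the cutoff can be
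computed from the sample itself.
\end{abstract}

\section{Introduction}

A cancer drug that works at first often fails later, because some cells acquire
resistance and their descendants rebuild the tumor. The course of such a relapse
is governed by a few rates: how fast sensitive cells divide and die under the drug,
how often they become resistant, and how fast resistant cells divide and die. Birth
and death rates carry more information than their difference. A drug that kills
dividing cells and a drug that stops division can shrink a tumor at the same speed.
These rates cannot be watched in a patient, and the regrown tumor is often the only
material from which to infer them.

Sequencing does not return a list of resistant clones. Independent clones may carry
the same resistance mutation, and when clones are numerous each one is a tiny
fraction of the tumor. Single-cell sequencing returns the mutations of a limited
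number of cells. Nearly all of these mutations are neutral, and many of them are
older than the treatment.

Foo and Leder \cite{FL} studied the timing of recurrence in a two-type branching
process, and Leder and Wang \cite{LW} computed the expected clonal diversity of the
recurrent tumor. Our starting point is the work of Leder, Sun, Wang and Zhang
\cite{LSWZ}, who posed the problem of estimating the five parameters of this model
from one patient at one time point. They obtained consistent estimators of the
mutation exponent, the two rates of resistant cells, and the net growth rate of
sensitive cells. Their estimators use the number of all resistant clones, Simpson's
Index of the whole resistant population, and the number of remaining sensitive
cells, which must be positive. Leder, Wang and Zhang \cite{LWZ} added a carrying
capacity and pre-existing resistance, again using counts over the whole tumor.
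Neither work separates the birth and death rates of sensitive cells, or determines
how much of the tumor must be seen.

Neutral mutations have been widely used for inference in a single expanding
population. There are estimators based on the site frequency spectrum \cite{GLZ}
and on the genealogy of a sample \cite{JSSC,HS}, and branching times have been
related to the growth regime \cite{WWFW}. When mutations occur at cell division,
their counts are compound Poisson and reveal the number of divisions. Werner and
colleagues \cite{Werner} used this to estimate mutation and survival rates, and
Dieselhorst and Stadler \cite{DS} proved that it restores identifiability in
time-dependent birth-death models. We borrow this idea. For recurrence, the closest
work is that of Bonnet and Leman \cite{BL}. They computed the expected site
frequency spectrum of a rescued population whose initial cells carry no mutations,
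and their formula shows the effect of the divisions made before resistance appears.
Their results concern expectations over the whole population, whereas we need the
joint law of one sample from a tumor that was already diverse before treatment.

In this work, we add neutral mutations at division to the model of \cite{LSWZ} and
estimate all five of its parameters, together with the neutral mutation rate, from
$m$ unlabeled resistant cells. The tumor has of order $N=n^{1-\alpha}$ clones, and
our sample may miss almost all of them. The information comes from the few pairs
of sampled cells that lie in the same clone. For such a pair we count the shared
mutations and the mutations private to each cell. The covariances of these three
counts determine both rates of the sensitive cells, although no sensitive cell is
observed, and mutations that predate the treatment drop out of them. We prove the
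following.
\begin{itemize}
\item Assume that the untreated tumor satisfies a separation condition and that a
cutoff for recognizing these pairs is available. Then $\alpha$, the neutral mutation
rate and both rates of resistant cells can be estimated if $m\gg\sqrt N$, and all
parameters can be estimated if $m\gg\sqrt N\log n$ (Theorem~\ref{thm:est}).
\item Neither sample size can be reduced if the initial cells may carry private
mutations with an unknown distribution (Theorem~\ref{thm:low}).
\item If the untreated tumor grew from one cell as a birth-death process with unknown
rates, and $\alpha$ exceeds an explicit bound, then the condition holds and the
sample supplies the cutoff (Theorem~\ref{thm:prim}). The bound is below $1/3$ when
daughter cells gained at least one mutation on average during that growth.
\end{itemize}

Section 2 describes the model and recalls previous results. Section 3 gives the law
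of the sample, the estimators and the lower bounds. Section 4 treats tumors grown
from one cell, and Section 5 discusses limitations. The proofs are in Section 6.

\section{Model and Previous Results}

\subsection{Basic Model of the Recurrence Process}

Treatment starts at time $0$ with $n$ sensitive cells and no resistant cells. A
sensitive cell divides into two sensitive cells at rate $r_0$, dies at rate $d_0$,
and divides into a sensitive and a resistant cell at rate $\mu=n^{-\alpha}$. The
last event founds a new \emph{clone}. Resistant cells divide at rate $r_1$ and die
at rate $d_1$. Put $\lambda_i=r_i-d_i$, and let $Z_0(s)$ and $Z_1(s)$ be the numbers
of sensitive and resistant cells at time $s$. The recurrence time is
\[
\gamma_n=\inf\{s\ge0: Z_1(s)\ge n\}.
\]
This is the model of \cite{LSWZ}.

We also give each cell a \emph{genotype}, which is a finite set of neutral
mutations. At every division, each daughter inherits the genotype of its mother and
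gains an independent $\Poi(u)$ number of mutations never seen before. The event
that causes resistance is not recorded in the genotype. The unknown parameter is
\[
\theta=(\alpha,r_0,d_0,r_1,d_1,u)\in
\Theta=\{0<\alpha<1,\ 0<r_0<d_0,\ 0<d_1<r_1,\ u>0\}.
\]
We call the list $\G=(G_1,\dots,G_n)$ of initial genotypes the \emph{primary tumor}.
It may be random, and it is independent of the events after time $0$. The
\emph{founder} of a cell is its ancestor at time $0$.

Throughout,
\[
N=n\mu=n^{1-\alpha},\qquad L=\log n .
\]
Limits are taken as $n\to\infty$, and ``with high probability'' means with
probability tending to one. Unless it is said to be fixed, $\theta$ may vary with
$n$ in a compact subset of $\Theta$. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\subsection{Observable Data at Cancer Recurrence}

At time $\gamma_n$ we sample $m\le n$ resistant cells uniformly without
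replacement. The data are $n$, $\gamma_n$, and the genotypes $X_1,\dots,X_m$ of
these cells, up to a renaming of the mutations. In particular, we are not told
which mutations predate the treatment. The event $\gamma_n=\infty$ has vanishing
probability (Lemma~\ref{lem:time}), and on it the data may be defined arbitrarily.

\paragraph{Clone Pairs}
Two sampled cells form a \emph{clone pair} if they belong to the same clone. Clone
pairs are not observed, but the two cells of such a pair share the entire genotype
of their founder. The next condition says that two random initial cells rarely
share that much. Let $I$ and $I'$ be independent and uniform on $\{1,\dots,n\}$. We
call $\G$ \emph{separated} if there are numbers $h^-\le h^+$, depending on $n$,
such that for every fixed $\kappa>0$,
\begin{align}
\PP\big(|G_I\cap G_{I'}|\ge h^-\mid\G\big)&=o_P(N^{-1}L^{-\kappa}),\tag{S1}\\
\PP\big(|G_I|<h^+\mid\G\big)&=o_P(L^{-\kappa}),\tag{S2}\\
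\Var\big(|G_I|\mid\G\big)&=O_P(L).\tag{S3}
\end{align}
A \emph{cutoff} is a statistic $\hat h$ that lies in $[h^-,h^+]$ with high
probability. For example, if every initial cell carries exactly one mutation, all
different, then $\G$ is separated and $\hat h=1$ is a cutoff. Section~\ref{sec:ext}
gives the main example.

\paragraph{Private Mutations}
A \emph{private extension} of $\G$ gives each initial cell a random number of
further mutations that no other initial cell carries. These numbers are i.i.d.\ and
independent of $\G$. Their law may depend on $n$ and has variance $O(L)$. A private
extension of a separated primary tumor is separated, with the same $h^\pm$.

\subsection{Previous Results}

The mean number of resistant cells is
\[
\Phi(s)=\EE Z_1(s)=\frac{N}{\lambda_1-\lambda_0}\big(e^{\lambda_1s}-e^{\lambda_0s}\big).
\]
The solution $\zeta_n$ of $\Phi(\zeta_n)=n$ therefore satisfies
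\begin{equation}\label{eq:zeta}
e^{\lambda_1\zeta_n}=\frac{\lambda_1-\lambda_0}{\mu}\,(1+O(\mu)).
\end{equation}
It is shown in \cite{LSWZ} that $\gamma_n-\zeta_n=o_P(n^{-v})$ for
$v<(1-\alpha)/2$, and that Simpson's Index of the clones at recurrence is
asymptotic in probability to
\begin{equation}\label{eq:R}
R=\frac{2r_1(\lambda_1-\lambda_0)^2}{N\lambda_1(2\lambda_1-\lambda_0)} .
\end{equation}
With the number of clones and $Z_0(\gamma_n)$, these limits give consistent
estimators of $\alpha,\lambda_0,\lambda_1,r_1$ when $\alpha<-\lambda_1/\lambda_0$.
We will not need this restriction, and our proofs do not use these results.

\begin{remark}
No statistic of the clone sizes can separate $r_0$ from $d_0$. Given $Z_0$, clones
are founded by a Poisson process of intensity $\mu Z_0$, and
\[
\EE\int_0^{\zeta_n+1}\mu\big(\sqrt{Z_0(s)}-\sqrt{\EE Z_0(s)}\big)^2ds
\le\mu\int_0^{\zeta_n+1}\frac{\Var Z_0(s)}{\EE Z_0(s)}\,ds=O(\mu L).
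\]
By \eqref{eq:hell} and Lemma~\ref{lem:time} below, the history of all clone sizes up
to $\gamma_n$ depends on $(r_0,d_0)$ only through $\lambda_0$, up to $o(1)$ in total
variation.
\end{remark}

\section{Theoretical Results}

We first describe the joint law of the sampled genotypes. We then use this
description both to construct estimators and to prove lower bounds.

\subsection{Convergence Results for the Sample}

Let $\CP(\ell)$ be the law of a sum of $1+\Poi(\ell)$ independent $\Poi(u)$
variables, and put
\[
b_0=2r_0+\mu,\qquad b_1=2r_1 .
\]
Fix a time $t>0$. Let $U$ be exponential with rate $\lambda_1-\lambda_0$,
conditioned on $U\le t$. Given $U$, let
\[
Q\sim\CP\big(b_0U+b_1(t-U)\big).
\]
Let $S$ and $V$ be independent exponentials with rates $2\lambda_1-\lambda_0$ and
$\lambda_1$, conditioned on $S+V\le t$. Given $S$ and $V$, let $P_0,P_1,P_2$ be
independent with
\[
P_0\sim\CP(b_0S+b_1V),\qquad P_1,P_2\sim\CP\big(b_1(t-S-V)\big).
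\]
Here $U$ and $S$ represent founding times of clones, and $S+V$ is the time at which
the two lineages of a clone pair separate.

The \emph{reference sample} is built as follows. Take independent numbers
$M_1\sim\Poi(2m)$ of single cells and $M_2\sim\Poi(2m^2R)$ of clone pairs, and assign
distinct, uniformly chosen founders to these $M_1+M_2$ units. A single cell has the
genotype of its founder and $Q$ new mutations. The two cells of a pair have the
genotype of their founder, $P_0$ common new mutations, and respectively $P_1$ and
$P_2$ new mutations of their own. Different units use independent copies of these
counts. Finally, put the $M_1+2M_2$ cells in uniformly random order and keep the
first $m$. Under the assumptions below this is possible with high probability.

\begin{theorem}[Law of the sample]\label{thm:law}
Suppose that $m\to\infty$ and that, for some constants $\kappa,c>0$,
\[
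m\le\sqrt N L^\kappa,\qquad \delta\sqrt N\to\infty,\qquad
\delta\le\min\{n^{-c},L^\kappa/m\}.
\]
Take $t=\zeta_n-\delta$ and any primary tumor.
\begin{enumerate}
\item[(i)] The sample at time $\gamma_n$ can be coupled with the reference sample so
that, with high probability, they have the same founders, clone pairs and genotypes,
with one exception: a cell that belongs to no clone pair may carry extra mutations
found in no other sampled cell.
\item[(ii)] Suppose also that $m\delta\to0$, or that the primary tumor is a private
extension whose added counts contain an independent $\Poi(1)$ summand. Then the laws
of the two lists of genotypes, up to renaming, are at total variation distance $o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pflaw}.
\end{proof}

\subsection{Consistent Estimators for All Model Parameters}

Define
\[
x=\frac{\lambda_1}{2\lambda_1-\lambda_0}\in(0,\tfrac12),\qquad
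y=\frac{2ur_1}{\lambda_1}.
\]
A clone pair of the reference sample shares $H=|G_I|+P_0$ mutations, where $I$ is
independent of $(P_0,P_1,P_2)$. The law $\CP(\ell)$ has mean $u+u\ell$ and variance
$u+(u+u^2)\ell$. For $t$ as in Theorem~\ref{thm:law}, the conditioning on $S+V\le t$
changes the moments of $(S,V)$ by $O(n^{-c})$. Conditioning on $(S,V)$ therefore
gives, up to errors $O(n^{-c})$,
\begin{equation}\label{eq:mom}
\begin{aligned}
p&:=\EE P_1=u+y(\lambda_1t-1-x), &
w_2&:=\tfrac12\EE(P_1-P_2)^2=p+up-u^2,\\
w_1&:=\Cov(P_1,P_2)=y^2(1+x^2), &
w_0&:=-\Cov(H,P_1)=y^2\Big(1+\frac{r_0}{r_1}x^2\Big).
\end{aligned}
\end{equation}
Also $nRu=y(1-x)(\lambda_1-\lambda_0)/\mu$ by \eqref{eq:R}. Together with
\eqref{eq:zeta}, this yields
\begin{equation}\label{eq:key}
\frac{p-u}{y}+1+x+\log\big(y(1-x)\big)=\log(nRu)+O(n^{-c}).
\end{equation}
Our estimators solve the empirical versions of these equations.

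Fix any constant $A>2$ and put $K_{\max}=\lceil L^A\rceil$. \emph{Flag} a pair $i<j$
if $|X_i\cap X_j|\ge\hat h$. Let $J$ be the least $j\le m$ such that the first $j$
cells contain at least $K_{\max}$ flagged pairs, with $J=m$ if there is no such $j$.
Let $K$ be the number of flagged pairs among the first $J$ cells, and put
$\hat R=K/\binom J2$. For each of these pairs record
\[
H=|X_i\cap X_j|,\qquad P_1=|X_i\setminus X_j|,\qquad P_2=|X_j\setminus X_i|.
\]
Let $\hat p$ and $\hat w_2$ be the averages of $P_1$ and $(P_1-P_2)^2/2$ over the
$K$ pairs. Let $\hat w_1$ and $-\hat w_0$ be the empirical covariances of
$(P_1,P_2)$ and $(H,P_1)$.

Let $\hat u$ be the smaller root of $z^2-\hat pz+\hat w_2-\hat p=0$. Put
\[
x(z)=\min\Big\{\tfrac12,\ \sqrt{(\hat w_1/z^2-1)^+}\Big\},
\]
let $\hat y$ be the smallest positive solution $z$ of
\begin{equation}\label{eq:yhat}
\frac{\hat p-\hat u}{z}+1+x(z)+\log\big(z(1-x(z))\big)=\log(n\hat R\hat u),
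\end{equation}
and put $\hat x=x(\hat y)$. The remaining estimators are
\begin{align*}
\hat\lambda_1&=\frac1{\gamma_n}\Big(\frac{\hat p-\hat u}{\hat y}+1+\hat x\Big), &
\hat r_1&=\frac{\hat\lambda_1\hat y}{2\hat u}, &
\hat\alpha&=\frac{\log(n\hat R)}{L},\\
\hat\lambda_0&=\hat\lambda_1\Big(2-\frac1{\hat x}\Big), &
\hat r_0&=\hat r_1\frac{\hat w_0-\hat y^2}{\hat w_1-\hat y^2}, &
\hat\mu&=\frac{\hat y(1-\hat x)(\hat\lambda_1-\hat\lambda_0)}{n\hat R\hat u},
\end{align*}
and $\hat d_i=\hat r_i-\hat\lambda_i$. An undefined expression is set to zero.

\begin{theorem}[Estimation of all parameters]\label{thm:est}
Let the primary tumor be separated, let $\hat h$ be a cutoff, and put
$k=\min\{m^2/N,\,L^A\}$.
\begin{enumerate}
\item[(i)] If $m/\sqrt N\to\infty$, then
\[
|\hat u-u|+|\hat r_1-r_1|+|\hat d_1-d_1|=O_P(k^{-1/2}),\qquad
\hat\alpha-\alpha=O_P(1/L).
\]
\item[(ii)] If $m/(\sqrt N L)\to\infty$, then also
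\[
|\hat r_0-r_0|+|\hat d_0-d_0|+|\hat\mu/\mu-1|=O_P(Lk^{-1/2})=o_P(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfest}.
\end{proof}

The two sample sizes have a simple origin. A sample of $m$ cells contains about
$m^2R/2$ clone pairs. The rates of sensitive cells enter through covariances of
order one between counts whose variances are of order $L$, so measuring them takes
more than $L^2$ pairs.

\subsection{Optimality of the Sample Sizes}

Our estimators discard the genotypes of nearly all sampled cells. The next theorem
shows that no use of these genotypes lowers either threshold.

\begin{theorem}[Lower bounds]\label{thm:low}
Fix $\theta\in\Theta$, a neighborhood $\mathcal N$ of $\theta$, and any primary tumor
$\G$ of known law, and put $N=n^{1-\alpha}$. In each case below there is $c>0$ with
the following property. For every sequence of estimators $\tilde g$, there are
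parameters $\theta_n\in\mathcal N$ with $n^{1-\alpha_n}\ge N$, and private extensions
of $\G$, under which
\[
\liminf_{n\to\infty}\PP\big(|\tilde g-g(\theta_n)|>c\,\epsilon_n\big)\ge c .
\]
\begin{enumerate}
\item[(i)] $m=O(\sqrt N)$, $\epsilon_n=1$, and $g$ is any of $\alpha,d_0,d_1$. If
$m=o(\sqrt N)$, the bound holds for $\G$ itself, without extension.
\item[(ii)] $m\le\sqrt NL^\kappa$ for a fixed $\kappa$,
$\epsilon_n=\min\{1,\sqrt NL/m\}$, and $g=\lambda_0$. If $r_0\ne r_1$, one may also
take $g=r_0$. In this case the parameters also satisfy $n^{1-\alpha_n}\le2N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pflow}.
\end{proof}

Part (ii) keeps the number of clones within a constant factor, so it does not follow
from part (i). It shows that $r_0$ and $d_0$ cannot both be estimated uniformly when
$m=O(\sqrt NL)$. It also shows that the error $\sqrt NL/m$ of $\hat\lambda_0$ has the
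optimal order throughout the range $\sqrt NL\ll m\le\sqrt NL^{A/2}$.

\section{Extensions}\label{sec:ext}

\subsection{A Primary Tumor Grown from One Cell}

Suppose that the primary tumor grew from one cell with an arbitrary genotype $G_*$,
as a birth-death process with fixed rates $r_*>d_*\ge0$ in which each daughter gains
$\Poi(u_*)$ mutations, $u_*>0$. Treatment starts when this process first has $n$
cells, and we condition on this event. None of $G_*,r_*,d_*,u_*$ is known. Put
$\lambda_*=r_*-d_*$ and
\[
a_*=\frac{2u_*r_*}{\lambda_*},\qquad
z_*=1+\frac1{u_*}\log\Big(1+\frac{\lambda_*}{2r_*}\Big),\qquad
\beta_*=a_*\log z_* .
\]
A typical initial cell carries about $|G_*|+a_*L$ mutations. We read this number
from the early part of the sampled genealogy. With $m_0=\lceil e^{\sqrt L}\rceil$,
define
\[
D_0=|X_1\cap\dots\cap X_{m_0}|,\qquad D_1=|X_1\cap(X_2\cup\dots\cup X_{m_0})|,
\]
\begin{equation}\label{eq:cut}
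\hat h=D_0+(D_1-D_0)\sqrt L-L^{4/5}.
\end{equation}

\begin{theorem}[A cutoff from the sample]\label{thm:prim}
Suppose that $m\ge m_0$ and $\alpha\ge1-\beta_*+c$ for some constant $c>0$. Then this
primary tumor and all its private extensions are separated, and \eqref{eq:cut} is a
cutoff for each of them. If $u_*\ge1$, the condition on $\alpha$ holds whenever
$\alpha\ge1/3$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfprim}.
\end{proof}

Since $m_0=n^{o(1)}$, Theorem~\ref{thm:est} applies to these tumors with no input
beyond the data. Theorem~\ref{thm:low} applies to the same class, so both thresholds
are sharp for it. The restriction on $\alpha$ weakens as cell turnover increases,
because $\beta_*\to1$ as $d_*/r_*\to1$ with $u_*$ fixed.

\subsection{Uncertainty in the Tumor Size}

Suppose that the estimators are computed with a value $\tilde n$ in place of $n$,
where $\tilde n/n$ is bounded above and away from zero. Then $L$ and the right side
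of \eqref{eq:yhat} change by $O(1)$. This does not affect the validity of
\eqref{eq:cut}, and it adds $O(1)$ to the right side of \eqref{eq:yerr} below. The
errors of $\hat\alpha,\hat r_0,\hat d_0,\hat r_1,\hat d_1$ thus grow by $O_P(1/L)$,
so these estimators and $\hat u$ remain consistent. Only the statement about
$\hat\mu/\mu$ is lost.

\section{Summary and Discussion}

Under the assumptions of Theorem~\ref{thm:est}, a vanishing fraction of the clones of
one recurrent tumor determines every rate in the model. The sample need not contain
sensitive cells, and these may be extinct by the time of recurrence. Their birth and
death rates are recorded in the lineages of the resistant cells that descend from
them.

Several limitations remain. We assume uniform sampling of resistant cells and
error-free genotypes. We assume that neutral mutations arise only at division, with
the same mean in both cell types. A drug that changed this mean only in sensitive
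cells would distort $\hat r_0$. As in \cite{LSWZ}, there is no pre-existing
resistance, and all resistant cells have the same rates. Our results are asymptotic,
and we have not tuned the cutoff \eqref{eq:cut} for finite $n$.

Two mathematical questions are also left open. We have not shown that the bound on
$\alpha$ in Theorem~\ref{thm:prim} is necessary. Also, Theorem~\ref{thm:low}(ii) uses
the freedom in the law of private mutations, and it does not exclude a smaller
logarithmic factor when the law of the primary tumor is known exactly.

\section{Appendix}

\subsection{Preliminary Asymptotic Results}

For finite measures put $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$, which is
at most $\|\nu-\nu'\|_1$. Poisson processes $\Pi_\nu$ and $\Pi_{\nu'}$ with these
intensities have Hellinger affinity $\exp(-d_H^2(\nu,\nu')/2)$. Hence
\begin{equation}\label{eq:hell}
\TV(\Pi_\nu,\Pi_{\nu'})\le d_H(\nu,\nu').
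\end{equation}

\begin{lemma}\label{lem:time}
If $\delta\to0$ and $\delta\sqrt N\to\infty$, then $|\gamma_n-\zeta_n|<\delta$ with
high probability.
\end{lemma}
\begin{proof}
We have
\[
e^{-\lambda_1s}\big(Z_1(s)-\Phi(s)\big)
=\mathcal M_s+\mu\int_0^se^{-\lambda_1v}\big(Z_0(v)-\EE Z_0(v)\big)dv,
\]
where $\mathcal M$ is a martingale with
\[
\sup_s\EE\mathcal M_s^2=\int_0^\infty e^{-2\lambda_1v}
\big((r_1+d_1)\Phi(v)+\mu\EE Z_0(v)\big)dv\le CN .
\]
Since $\Var Z_0(v)\le Cn$ and $\mu\sqrt n\le\sqrt N$, Doob's inequality and
\eqref{eq:zeta} give
\[
\sup_{s\le\zeta_n+1}|Z_1(s)-\Phi(s)|=O_P(n/\sqrt N)=o_P(n\delta).
\]
Finally, $\Phi'\ge\lambda_1\Phi$ implies $\Phi(s)\le ne^{-\lambda_1\delta}$ for
$s\le\zeta_n-\delta$, and $\Phi(\zeta_n+\delta/2)\ge ne^{\lambda_1\delta/2}$.
\end{proof}

A \emph{family} consists of the descendants of one initial cell. The next lemma is a
many-to-one and many-to-two computation of the standard kind \cite{HR}.

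\begin{lemma}\label{lem:fam}
Let $t=\zeta_n-\delta$ with $0\le\delta\le n^{-c}$, and consider the $Y$ resistant
cells of one family at time $t$.
\begin{enumerate}
\item[(a)] Let $Y_q$ count those with exactly $q$ mutations gained after time $0$.
Then $\EE Y_q=\EE Y\cdot\PP(Q=q)$, and $1-C\delta\le\EE Y\le1$.
\item[(b)] Consider ordered pairs of distinct cells in the same clone. The expected
number whose shared and private mutations gained after time $0$ number
$(q_0,q_1,q_2)$ is $n\tilde R\,\PP\big((P_0,P_1,P_2)=(q_0,q_1,q_2)\big)$, where
$\tilde R=R(1+O(n^{-c}))$.
\item[(c)] We have $\EE Y^3\le C\mu^{-2}$, and the expected number of pairs lying in
different clones is at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the forward equations for the means, the expected number of sensitive cells at
time $s$ with $j$ divisions in their ancestry is
\[
e^{-(r_0+d_0+\mu)s}\frac{(b_0s)^j}{j!}=e^{\lambda_0s}\,\PP(\Poi(b_0s)=j).
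\]
The same formula, with $\lambda_1$ and $b_1$, holds for the descendants of one
resistant cell.

It follows that resistant cells at time $t$ whose clone was founded in $ds$ have mean
number $\mu e^{\lambda_0s+\lambda_1(t-s)}ds$. Under this mean measure their number of
divisions is $1+\Poi(b_0s+b_1(t-s))$, where the $1$ counts the founding division.
Since $\EE Y=\Phi(t)/n$, this proves (a).

Ordered pairs whose clone was founded in $ds$, and whose lineages separated a time
$v$ later, have mean number
\[
\mu e^{\lambda_0s}\,e^{\lambda_1v}\,2r_1\,e^{2\lambda_1(t-s-v)}\,ds\,dv
=2r_1\mu e^{2\lambda_1t}e^{-(2\lambda_1-\lambda_0)s-\lambda_1v}\,ds\,dv,
\qquad s+v\le t .
\]
By the branching property, the numbers of divisions on the three branches are
independent under this measure. The shared branch has $1+\Poi(b_0s+b_1v)$ divisions.
Each private branch has $1+\Poi(b_1(t-s-v))$, including the separating division. By
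\eqref{eq:zeta} and \eqref{eq:R}, the total mass is $nR(1+O(n^{-c}))$. This proves (b).

Let $\mathcal I$ be the time integral of the number of sensitive cells in the family.
That population is subcritical, so $\EE\mathcal I^3\le C$. Given its path, $Y$ is a sum
of independent clone sizes over a Poisson process of mass at most $\mu\mathcal I$. For
$j\le3$, a clone size has $j$th moment at most $Ce^{j\lambda_1t}\le C\mu^{-j}$, so the
$j$th conditional cumulant of $Y$ is at most $C\mathcal I\mu^{1-j}$. This gives the
bound on $\EE Y^3$. The conditional mean number of ordered pairs in different clones
is the square of the first cumulant, which is at most $C\mathcal I^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:pflaw}

The assumptions imply that each of
\begin{equation}\label{eq:small}
m^3/N^2,\qquad m^2/n,\qquad m\delta^2,\qquad m\mu\delta,\qquad \delta m^2/N
\end{equation}
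tends to zero. By the \emph{early sample} we mean a uniform ordered sample of $m$
resistant cells at the deterministic time $t$.

\paragraph{Step 1: the early sample is close to the reference sample.}
Mark each resistant cell at time $t$ independently with probability $\rho=2m/n$. When
at least $m$ cells are marked, the first $m$ of them in a uniformly random order form
an early sample. (See \cite{Lambert} for a related passage between Bernoulli samples
and samples of fixed size.) The $n$ marked families are i.i.d.\ and independent of
$\G$.

Call a family a \emph{single} if it has exactly one marked cell, and record the number
of new mutations of that cell. Call it a \emph{pair} if it has exactly two marked cells
and they lie in one clone, and record their three counts, with the two cells in random
order. By Lemma~\ref{lem:fam}(c), the expected number of other families with a marked
cell is at most
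\[
n\rho^3\EE Y^3+Cn\rho^2=O(m^3/N^2+m^2/n)=o(1).
\]
A family has a marked cell with probability at most $\rho$. By Le Cam's Poisson
approximation, the point process of records is therefore within $n\rho^2=o(1)$ in total
variation of a Poisson process with the same intensity.

The intensity of singles is $\nu_1(q)=n\rho\,\EE[Y_q(1-\rho)^{Y-1}]$. Put
$\bar\nu_1(q)=n\rho\,\EE Y_q$. Then
$0\le\bar\nu_1(q)-\nu_1(q)\le n\rho^2\EE[Y_qY]$, and the Cauchy--Schwarz inequality
gives
\[
d_H^2(\nu_1,\bar\nu_1)\le\sum_q\frac{(\bar\nu_1(q)-\nu_1(q))^2}{\bar\nu_1(q)}
\le n\rho^3\sum_q\EE[Y_qY^2]=n\rho^3\EE Y^3=o(1).
\]
By Lemma~\ref{lem:fam}(a), $\bar\nu_1$ is $2m(1+O(\delta))$ times the law of $Q$.
Changing its mass to $2m$ costs $O(m\delta^2)$ in $d_H^2$.

In the same way, dropping the factor $(1-\rho)^{Y-2}$ from the intensity of pairs costs
at most $n\rho^3\EE Y^3$ in $\|\cdot\|_1$. By Lemma~\ref{lem:fam}(b), the result is
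$\frac12n^2\rho^2\tilde R=2m^2\tilde R$ times the law of $(P_0,P_1,P_2)$, and
$m^2|\tilde R-R|\to0$.

By \eqref{eq:hell}, the records are thus within $o(1)$ in total variation of the $M_1$
singles and $M_2$ pairs of the reference sample. Given the records, the founders are
distinct and uniform, by exchangeability of the families. Also $M_1\ge m$ with high
probability. Hence the early sample and the reference sample can be coupled to agree
with high probability, in founders, clone pairs and genotypes.

\paragraph{Step 2: from time $t$ to time $\gamma_n$.}
By Lemma~\ref{lem:time}, the event $t<\gamma_n<t+2\delta$ has high probability. On this
event $Z_1(t)<n$. We bound the resistant population at time $\gamma_n$ by the one
obtained at time $t+2\delta$ when all deaths after $t$ are suppressed. This gives the
following bounds on expectations restricted to the event:
\begin{itemize}
\item $CN\delta$ cells lie in clones founded after $t$;
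\item among the other resistant cells, $Cn\delta$ have at least one division in their
ancestry after $t$, and $Cn\delta^2$ have at least two;
\item $Cn\delta$ pairs of cells have the same resistant ancestor at time $t$.
\end{itemize}
Let $\mathcal E$ be the event that $t<\gamma_n<t+2\delta$, that the $m$ sampled cells
have distinct resistant ancestors at time $t$, and that each sampled lineage has at
most one division after $t$. The sample is drawn from exactly $n$ cells, so
\[
\PP(\mathcal E^c)\le o(1)+C(m\mu\delta+m\delta^2+m^2\delta/n)=o(1).
\]
On $\mathcal E$, let $\D\subset\{1,\dots,m\}$ index the lineages that divided after $t$.
Then $|\D|=O_P(m\delta)$.

Given the history up to $t$, the construction is invariant under permutations of the
resistant cells alive at time $t$, and under permutations of the sample indices.
Therefore, given this history, $\mathcal E$ and $|\D|$, the ancestors form an early
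sample, and $\D$ is an independent uniform subset of its size. Off $\mathcal E$ we draw
a fresh early sample and put $\D=\emptyset$. On $\mathcal E$, the sample at time
$\gamma_n$ is the early sample with an independent $\Poi(u)$ number of private
mutations added to each cell in $\D$.

By Step 1, only $O_P(m^2/N)$ cells of the early sample share their founder with another
one. The conditional probability that $\D$ contains such a cell is
$O_P(\delta m^2/N)=o_P(1)$. This proves (i). If $m\delta\to0$, then $\D$ is empty with
high probability, which proves the first case of (ii).

\paragraph{Step 3: the extra mutations cannot be detected.}
Assume that the primary tumor has the $\Poi(1)$ summands in (ii). With high probability,
$m'\ge m/2$ sampled cells have a founder of their own, and $\D$ lies among them.
Condition on this event, on $j=|\D|$, and on everything else except the $\Poi(1)$ counts
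of these $m'$ founders, the position of $\D$, and the numbers of extra mutations. For
each of the $m'$ cells, the data depend on its $\Poi(1)$ count and its extra mutations
only through their sum.

In the early sample these sums have law $\Poi(1)^{\otimes m'}$. At time $\gamma_n$ their
law is the average over $\D$ of $\bigotimes_i\Poi(1+u1_{\{i\in\D\}})$. With $\D'$ an
independent copy of $\D$, the $\chi^2$ divergence of the second law from the first is
\[
\EE e^{u^2|\D\cap\D'|}-1
\le\sum_{i\ge1}\binom ji\Big(\frac{(e^{u^2}-1)j}{m'}\Big)^i
\le\exp(Cj^2/m)-1 .
\]
Since $j^2/m=O_P(m\delta^2)=o_P(1)$, the two samples are at total variation distance
$o(1)$. Step 1 completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pfest}

Put $m_1=\min\{m,\lceil\sqrt NL^A\rceil\}$, and apply Theorem~\ref{thm:law}(i) to the
first $m_1$ cells with $\delta=L/\sqrt N$. At a cost $O(m_1^2/n)=o(1)$ in total
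variation, we may take the founders of the units to be independent and uniform.

\paragraph{Step 1: flagged pairs are clone pairs.}
Two cells of different units share $|G_I\cap G_{I'}|$ mutations, and there are
$O(NL^{2A})$ such pairs. A clone pair shares at least $|G_I|$ mutations, and there are
$O_P(L^{2A})$ clone pairs. By (S1), (S2) and a union bound given $\G$, the flagged pairs
among the first $m_1$ cells are exactly the clone pairs, with high probability. The
extra mutations in Theorem~\ref{thm:law}(i) change no intersection and no cell of a
clone pair. It is thus enough to analyze the procedure run on the clone pairs of the
reference sample, provided that it stops by index $m_1$.

\paragraph{Step 2: the number of pairs.}
Let $K_j$ count the clone pairs among the first $j$ cells, and put $M=M_1+2M_2$. Given
$M_1$ and $M_2$, the variable $K_j$ is a sum of $M_2$ negatively correlated indicators,
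each with mean $j(j-1)/(M(M-1))$. We have $M=2m_1(1+O_P(n^{-c}))$ and
$M_2=2m_1^2R+O_P(m_1\sqrt R)$. By Chebyshev's inequality,
\begin{equation}\label{eq:Kj}
K_j=\binom j2R+O_P(j\sqrt R),
\end{equation}
with tightness uniform over deterministic $j$ such that $R^{-1/2}\le j\le m_1$.

For a constant $z>0$, let $j_\pm$ be the integers nearest to
$\sqrt{2K_{\max}/R}\,(1\pm zK_{\max}^{-1/2})$. By \eqref{eq:Kj}, with probability
arbitrarily close to one for large $z$ and $n$, we have $K_{\min(j_-,m)}<K_{\max}$, and
also $K_{j_+}\ge K_{\max}$ if $j_+\le m$. On this event $J\le\min\{m,j_+\}\le m_1$.
Moreover, either $J=m$, or else $K=K_{\max}$ and $j_-<J\le j_+$. In both cases
\begin{equation}\label{eq:Rhat}
\hat R/R=1+O_P(k^{-1/2}),\qquad 1/K=O_P(1/k).
\end{equation}
Since $nR\asymp n^\alpha$, this already gives $\hat\alpha-\alpha=O_P(1/L)$.

\paragraph{Step 3: the empirical moments.}
The variables $J$ and $K$ depend only on which positions are paired. Given these
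positions and $\G$, the $K$ triples $(H,P_1,P_2)$ are i.i.d., with the moments
\eqref{eq:mom}. The fourth central moments of $P_1$ and $P_2$ are $O(L^2)$, and that of
$P_0$ is $O(1)$. Since $|G_I|$ is independent of these counts, (S3) gives
\[
\Var(H\mid\G)=O_P(L),\qquad
\EE\big[(H-\EE[H\mid\G])^2(P_1-p)^2\mid\G\big]=O_P(L^2).
\]
Chebyshev's inequality now yields
\begin{equation}\label{eq:emp}
\hat p-p=O_P(\sqrt{L/k}),\qquad \hat w_i-w_i=O_P(Lk^{-1/2})\quad(i=0,1,2).
\end{equation}

\paragraph{Step 4: solving the equations.}
We have $p\asymp L$ and $w_2=O(L)$. The identity $w_2=p+up-u^2$ is exact, so for large
$n$,
\[
u=\tfrac12\Big(p-\sqrt{p^2-4(w_2-p)}\Big).
\]
In this range both partial derivatives of the right side are $O(1/L)$. Hence
$\hat u-u=O_P(k^{-1/2})$.

Define $\phi(q)=1+\sqrt q+\log(1-\sqrt q)$ on $[0,1/4]$. It satisfies
$|\phi'(q)|=1/(2-2\sqrt q)\le1$. The left side of \eqref{eq:yhat} is the continuous
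function
\[
\frac{\hat p-\hat u}{z}+\log z+\phi\big(x(z)^2\big).
\]
Here $\phi$ is bounded, and the sum of the first two terms decreases on
$(0,\hat p-\hat u)$. Moreover $\hat p-\hat u=(y\alpha+o_P(1))L$, while the right side of
\eqref{eq:yhat} is $\alpha L+O_P(1)$. For each small $\varepsilon>0$, with high
probability the left side therefore exceeds the right side on $(0,y-\varepsilon]$ and is
below it at $y+\varepsilon$. Thus $\hat y$ exists with high probability, and
$\hat y-y=o_P(1)$.

Next, $\hat x^2$ is the projection of $\hat w_1/\hat y^2-1$ onto $[0,1/4]$, and this
interval contains $x^2$. Hence, with high probability,
\begin{equation}\label{eq:xerr}
|\hat x-x|\le|\hat x^2-x^2|/x\le C\big(|\hat w_1-w_1|+|\hat y-y|+n^{-c}\big).
\end{equation}
Subtract \eqref{eq:key} from \eqref{eq:yhat}, and use \eqref{eq:Rhat}, \eqref{eq:emp}
and \eqref{eq:xerr}. We obtain
\begin{equation}\label{eq:yerr}
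(p-u)\Big|\frac1{\hat y}-\frac1y\Big|\le C|\hat y-y|+O_P(Lk^{-1/2}).
\end{equation}
Since $p-u\asymp L$, it follows that
\[
\hat y-y=O_P(k^{-1/2}),\qquad \hat x-x=O_P(Lk^{-1/2}).
\]
Note that these bounds do not require $\hat w_1$ to be consistent.

By \eqref{eq:mom}, we now have $\hat\lambda_1\gamma_n=\lambda_1t+O_P(Lk^{-1/2})$. Also
$\gamma_n=t+O_P(n^{-c})$ and $t\asymp L$. So $\hat\lambda_1-\lambda_1=O_P(k^{-1/2})$, and
the same bound follows for $\hat r_1$ and $\hat d_1$. This proves (i).

In (ii) we have $Lk^{-1/2}\to0$, because $A>2$. The estimators $\hat\lambda_0$, $\hat r_0$
and $nR\hat\mu$ are functions of
$(\hat\lambda_1,\hat r_1,\hat u,\hat x,\hat y,\hat w_0,\hat w_1,\hat R/R)$. These
functions are smooth near the true values, since $x$ and $w_1-y^2$ are bounded away
from zero. At the true values they equal $\lambda_0$, $r_0+O(n^{-c})$ and $nR\mu\asymp1$.
Every argument has error $O_P(Lk^{-1/2})$, which proves (ii). \qed

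\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pflow}

We use the method of two fuzzy hypotheses \cite{Tsybakov}. The first lemma removes the
recurrence time from the problem by randomizing the unit of time. Let $\theta^\xi$ be
obtained from $\theta$ by multiplying $r_0,d_0,r_1,d_1$ and $\mu$ by $e^\xi$. Primes
denote quantities attached to a second parameter $\theta'$.

\begin{lemma}\label{lem:two}
Let $L^{-\kappa}\le\Delta\le1$, and let $g$ be one of $\alpha,r_0,d_0,d_1,\lambda_0$.
Suppose that under $(\theta,\G)$ and $(\theta',\G')$ the laws of the sampled genotypes
are at total variation distance at most $1-c$, and that
\[
\log(\zeta_n'/\zeta_n)=o(\Delta),\qquad |g(\theta)-g(\theta')|\ge c\Delta .
\]
Then there is $c'>0$ such that, for large $n$, every estimator of $g$ errs by more than
$c'\Delta$ with probability at least $c'$ under $(\theta^\xi,\G)$ or
$(\theta'^\xi,\G')$, for some $\xi\in[0,\Delta]$.
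\end{lemma}
\begin{proof}
Passing from $\theta$ to $\theta^\xi$ subtracts $\xi$ from $\log\gamma_n$ and leaves the
genotypes unchanged. It changes $g$ by $O(\xi)$. Let $\xi$ be uniform on $[0,\eta]$,
where $\eta/\Delta$ is a constant so small that the values of $g$ on the two families
stay $c\Delta/2$ apart.

In either mixture, replacing $\log\gamma_n-\xi$ by $\log\zeta_n-\xi$ changes the law of
the data by at most $\EE\min\{1,|\log(\gamma_n/\zeta_n)|/\eta\}$ in total variation. This
is $o(1)$ by Lemma~\ref{lem:time} and the assumption on $\zeta_n'$. After the
replacement, the time is independent of the genotypes and has the same law in both
mixtures. So the mixtures are at distance at most $1-c+o(1)$, and the two error
probabilities of any test between them sum to at least $c-o(1)$. An estimator defines
such a test by choosing the family with the nearer value of $g$, and this test is correct
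whenever the estimator errs by less than $c\Delta/4$.
\end{proof}

The second lemma explains the factor $L$. Poisson mixtures with the same large mean
differ only at second order.

\begin{lemma}\label{lem:mix}
Let $\Lambda,\Lambda'$ be random vectors in $\mathbb R^3$ such that the coordinates of
$\ell=\EE\Lambda$ are of order $L$. Suppose that
\[
|\Lambda-\ell|\le\Xi,\quad|\Lambda'-\ell|\le\Xi,\quad
|\Lambda-\Lambda'|\le\Delta\Xi,\quad|\EE\Lambda'-\ell|\le C\Delta/\sqrt L,
\]
where $\Xi\le C\sqrt L$ and $\EE\Xi^2\le C$. Let $\pi$ and $\pi'$ be the laws of three
conditionally independent Poisson variables with mean vectors $\Lambda$ and $\Lambda'$.
Then $d_H^2(\pi,\pi')\le C\Delta^2/L^2+2e^{-L}$ for large $n$.
\end{lemma}
\begin{proof}
Let $\pi_0$ be the product Poisson law with mean $\ell$. The product Poisson law with
mean $\ell+z$ has density $f_z(q)=\prod_i(1+z_i/\ell_i)^{q_i}e^{-z_i}$ with respect to
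$\pi_0$, and in $L^2(\pi_0)$ we have
$\langle f_z,f_{z'}\rangle=\exp(\sum_iz_iz_i'/\ell_i)$. The densities of $\pi$ and $\pi'$
are $f=\EE f_{\Lambda-\ell}$ and $f'=\EE f_{\Lambda'-\ell}$. Put
$W_i=(\Lambda_i-\ell_i)/\sqrt{\ell_i}$ and $W_i'=(\Lambda_i'-\ell_i)/\sqrt{\ell_i}$.
Expanding the exponential gives
\[
\|f-f'\|^2=\sum_{j\ge1}\frac1{j!}\big\|\EE[W^{\otimes j}-W'^{\otimes j}]\big\|^2 .
\]
The norm on the right is at most $C\Delta/L$ for $j=1$. For $j\ge2$ it is at most
$j\Delta\,\EE(C\Xi/\sqrt L)^j\le jC^j\Delta/L$. Hence $\|f-f'\|^2\le C\Delta^2/L^2$.

By Jensen's inequality, $\EE\Lambda=\ell$, and the bound $\log(1+z)\ge z-z^2$ for
$|z|\le1/2$, we have $\log f(q)\ge-C(q_1+q_2+q_3)/L^2$. Thus $f\ge c$ on the set
$\{q_1+q_2+q_3\le L^2\}$, and there $(\sqrt f-\sqrt{f'})^2\le C(f-f')^2$. The complement
of this set has probability at most $e^{-L}$ under both $\pi$ and $\pi'$.
\end{proof}

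A larger sample contains a smaller one, so we may increase $m$ in both parts of the
theorem.

\subsubsection*{Proof of part (i)}
Assume $m\ge N^{1/4}$. Let $\Delta>0$ be a small constant, and define $\theta'$ by
\[
\lambda_0'=\lambda_0-\Delta,\quad\lambda_1'=\lambda_1-\Delta,\quad
\mu'=\mu e^{\Delta\zeta_n},\quad b_0'=b_0,\quad b_1'=b_1,\quad u'=u .
\]
The mean number of resistant cells at time $\zeta_n$ is unchanged, so $\zeta_n'=\zeta_n$.
Also $N'\ge N$, $\alpha'\to\alpha(1-\Delta/\lambda_1)$, $r_i'\to r_i$ and
$d_i'\to d_i+\Delta$.

Use the same $\delta$ for both parameters. If $m=o(\sqrt N)$, take
$\delta=(m\sqrt N)^{-1/2}$, so that $m\delta\to0$, and use $\G$ itself. Otherwise take
$\delta=L/\sqrt N$ and extend $\G$ by $\Poi(1)$ counts. In either case
Theorem~\ref{thm:law}(ii) applies to both parameters.

The law of $Q$ depends only on $b_0,b_1,\lambda_1-\lambda_0,t$ and $u$, so it is the same
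for both. Since $m^2R$ and $m^2R'$ are bounded, both reference samples have $M_2=0$ with
probability bounded away from zero. Given $M_2=0$ they have the same law. Their total
variation distance is therefore at most $1-c$, and Lemma~\ref{lem:two} applies. \qed

\subsubsection*{Proof of part (ii)}
Assume $m\ge\sqrt NL$ and $\kappa\ge2$. Put $\Delta=\Delta_0\sqrt NL/m$, where $\Delta_0$
is a small constant on which the constants below do not depend. Take $\delta=L/\sqrt N$
for both parameters, and write
\[
\sigma=\frac1{2\lambda_1-\lambda_0},\qquad\tau=\frac1{\lambda_1-\lambda_0}.
\]

\paragraph{The second parameter.}
Set $\lambda_0'=\lambda_0-\Delta$, $\lambda_1'=\lambda_1$, $u'=u$, and
$\mu'=\mu\sigma'\tau^2/(\sigma\tau'^2)$. Then $\mu\le\mu'\le(1+C\Delta)\mu$. These values
determine $\zeta_n'$ and $t'=\zeta_n'-\delta$, and $\zeta_n'-\zeta_n=O(\Delta)$ by
\eqref{eq:zeta}. Define $b_1'$ and then $b_0'$, and with them $r_1'$ and $r_0'$, by
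\begin{align}
b_1'(t'-\sigma'-1/\lambda_1)&=b_1(t-\sigma-1/\lambda_1),\label{eq:m1}\\
(b_0'-b_1')(\tau'-\sigma')&=(b_0-b_1)(\tau-\sigma).\label{eq:m2}
\end{align}
Then $b_1'-b_1=O(\Delta/L)$ and $b_0'-b_0=O(\Delta)$. The quantity
$\tau-\sigma=\lambda_1\sigma\tau$ has nonzero derivative in $\lambda_0$, so
$|r_0'-r_0|\ge c\Delta$ if $r_0\ne r_1$. By \eqref{eq:R},
\begin{equation}\label{eq:RR}
R'/R=r_1'/r_1=1+O(\Delta/L).
\end{equation}

\paragraph{The two primary tumors.}
Under $\theta$, extend $\G$ by counts distributed as the independent sum $\Poi(1)+Q'$.
Under $\theta'$, use $\Poi(1)+Q$. Both have variance $O(L)$, and
Theorem~\ref{thm:law}(ii) lets us pass to the reference samples.

Count the added mutations of each founder together with the new mutations of its single
cell, or with the common new mutations of its pair. The data do not distinguish between
them. A single cell then has $\Poi(1)+Q+Q'$ mutations outside $\G$ under both hypotheses,
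so the two Poisson processes of singles have the same law.

The three counts of a pair are obtained by the same random map, under both hypotheses,
from three conditionally Poisson numbers of divisions. Under $\theta$ their mean vector
$\Lambda$ is
\[
\Lambda_1=b_0S+b_1V+b_0'U'+b_1'(t'-U'),\qquad\Lambda_2=\Lambda_3=b_1(t-S-V).
\]
Under $\theta'$ it is the vector $\Lambda'$ obtained by exchanging primed and unprimed
symbols.

\paragraph{Comparison of the pairs.}
Take independent standard exponentials $E_1,E_2,E_3$, and put
\[
(S,V,U)=(\sigma E_1,E_2/\lambda_1,\tau E_3),\qquad
(S',V',U')=(\sigma'E_1,E_2/\lambda_1,\tau'E_3).
\]
Before any conditioning, $\EE\Lambda_2=\EE\Lambda_2'$ by \eqref{eq:m1}. Using
\eqref{eq:m1} and then \eqref{eq:m2}, we also get
\[
\EE\Lambda_1-\EE\Lambda_1'=(b_0'-b_1')(\tau'-\sigma')-(b_0-b_1)(\tau-\sigma)=0 .
\]
Now condition on $E_1+E_2+E_3\le\sqrt L$. For large $n$ this event implies all the
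constraints in the definitions of $U,S,V$ and their primed versions. So the conditioned
variables have the required laws up to $O(e^{-\sqrt L/2})$ in total variation, and
$|\EE\Lambda-\EE\Lambda'|=O(e^{-\sqrt L/2})$. These errors are smaller than every power
of $1/L$.

Since $b_1't'-b_1t=O(\Delta)$, Lemma~\ref{lem:mix} applies with
$\Xi=C(1+E_1+E_2+E_3)$. The two laws of a pair are therefore at squared Hellinger distance
$O(\Delta^2/L^2)$. With \eqref{eq:RR}, the two intensities of pairs satisfy
\[
d_H^2\le Cm^2R\,\frac{\Delta^2}{L^2}\le C\Delta_0^2 .
\]
The remaining steps in the construction of the reference sample do not depend on the
hypothesis. By \eqref{eq:hell}, for small $\Delta_0$ and large $n$ the two laws of the
genotypes are at total variation distance at most $1/2$. Finally
$\log(\zeta_n'/\zeta_n)=O(\Delta/L)$, so Lemma~\ref{lem:two} applies. For small
$\Delta_0$, all the parameters it uses lie in $\mathcal N$ and have mutation rate in
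$[\mu,2\mu]$. \qed

\subsection{Proof of Theorem \ref{thm:prim}}\label{sec:pfprim}

In this section time is measured from the start of the primary growth. Let $T$ be the
first time with $n$ cells. Since $\PP(T<\infty)\ge\lambda_*/r_*$, we may work with the
unconditioned process on the event $T<\infty$. The probability of reaching $n$ cells and
then dying out tends to zero. On survival, $e^{-\lambda_*s}$ times the population size
has a positive finite limit \cite{AN}. Hence
\begin{equation}\label{eq:T}
\lambda_*T=L+O_P(1).
\end{equation}
The set $G_*$ adds $|G_*|$ to every genotype, to every intersection, and to $\hat h$, so
we may assume that it is empty. Write $G_v$ for the genotype of a cell $v$. We will take
\[
h^+=a_*L-L^{2/3},\qquad h^-=(a_*-\varepsilon)L,
\]
for a small constant $\varepsilon>0$.

\paragraph{Conditions (S2) and (S3).}
Put $\psi(z)=2r_*(e^{u_*(z-1)}-1)$. With the sum taken over cells alive at time $s$, the
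process
\[
e^{-(\lambda_*+\psi(z))s}\sum_vz^{|G_v|}
\]
is a nonnegative martingale of mean one. It is the additive martingale of a branching
random walk \cite{Biggins}. Its supremum exceeds $\omega$ with probability at most
$1/\omega$, for each $z>0$. By \eqref{eq:T}, it follows that
$\EE[z^{|G_I|}\mid\G]=O_P(1)e^{\psi(z)T}$. For $z=e^{\pm1/\sqrt L}$ we have
$\psi(z)T=\pm a_*\sqrt L+O_P(1)$. Therefore
\[
\EE\Big[\exp\Big(\frac{\big||G_I|-a_*L\big|}{\sqrt L}\Big)\,\Big|\,\G\Big]=O_P(1).
\]
This gives (S3), and it bounds the probability in (S2) by $O_P(e^{-L^{1/6}})$.

\paragraph{Condition (S1).}
Fix $z\in(1,z_*)$, so that $\psi(z)<\lambda_*$. Put
$\Psi_s=\sum_{v\ne w}z^{|G_v\cap G_w|}$, summed over ordered pairs alive at time $s$. A
death removes the pairs that contain the dying cell. A division doubles the pairs that
contain the mother, and it adds two ordered pairs of sisters who share the genotype of the
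mother. So $\Psi$ has drift $2\lambda_*\Psi_s+2r_*\sum_vz^{|G_v|}$. Thus
$e^{-2\lambda_*s}\Psi_s$ is a nonnegative submartingale with mean at most
$2r_*/(\lambda_*-\psi(z))$. Doob's inequality and \eqref{eq:T} give $\Psi_T=O_P(n^2)$, and
hence
\[
\PP\big(|G_I\cap G_{I'}|\ge h^-\mid\G\big)\le n^{-1}+O_P\big(n^{-(a_*-\varepsilon)\log z}\big).
\]
Since $\beta_*\ge1-\alpha+c$, we can choose $z$ and $\varepsilon$ with
$(a_*-\varepsilon)\log z\ge1-\alpha+c/2$. This proves (S1).

\paragraph{The cutoff.}
Apply Theorem~\ref{thm:law}(i) to the first $m_0$ cells. Since $m_0^2/N\to0$, with high
probability their founders are distinct, and they can be coupled to agree with independent
uniform labels $I_1,\dots,I_{m_0}$. Then $D_0$ and $D_1$ can be computed from the genotypes
$G_{I_j}$, and a private extension does not change them. The bound on $\Psi_T$ gives
$0\le D_0\le|G_{I_1}\cap G_{I_2}|=O_P(1)$.

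Put $s_\pm=(\sqrt L\pm L^{1/4})/\lambda_*$. For a constant $\omega$, let $\mathcal A$ be the
event that $s_+<T$ and $e^{\lambda_*T}\le\omega n$. By \eqref{eq:T}, its probability given
$T<\infty$ is arbitrarily close to one for large $\omega$ and $n$.

For a cell $v$ alive at time $s\in\{s_-,s_+\}$, let $f_v$ be the fraction of the $n$ cells
that descend from $v$. Let $W_v$ be the supremum over $s'\ge0$ of $e^{-\lambda_*s'}$ times
its number of descendants at time $s+s'$. The variables $W_v$ are independent of the history
up to $s$, and they have a finite second moment by Doob's inequality. On $\mathcal A$ we
have $f_v\le\omega e^{-\lambda_*s}W_v$.

The probability that $\mathcal A$ occurs and $I_1$ shares its ancestor at time $s_+$ with
another $I_j$ is at most
\[
m_0\,\EE\Big[1_{\mathcal A}\sum_vf_v^2\Big]\le C\omega^2m_0e^{-\lambda_*s_+}\to0 .
\]
The probability that $\mathcal A$ occurs and $I_1$ shares its ancestor at time $s_-$ with no
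other $I_j$ is
\[
\EE\Big[1_{\mathcal A}\sum_vf_v(1-f_v)^{m_0-1}\Big]\le e^{\lambda_*s_-}/m_0\to0 .
\]
Let $B(s)$ be the number of mutations in the ancestor of $I_1$ at time $s$. On $\mathcal A$,
outside these two events, $B(s_-)\le D_1\le B(s_+)$.

As in Lemma~\ref{lem:fam}, under the normalized mean measure at time $s$ the count $|G_v|$
is a sum of $\Poi(2r_*s)$ independent $\Poi(u_*)$ variables. Hence
\[
\EE\big[1_{\mathcal A}(B(s)-2r_*u_*s)^2\big]
\le C\omega e^{-\lambda_*s}\,\EE\sum_v\big(|G_v|-2r_*u_*s\big)^2\le C\omega s .
\]
It follows that $D_1=a_*\sqrt L+O_P(L^{1/4})$, and so
\[
\hat h=a_*L-L^{4/5}+O_P(L^{3/4}).
\]
This lies in $[h^-,h^+]$ with high probability.

\paragraph{The numerical bound.}
With $q=\lambda_*/(2r_*)\in(0,1/2]$ we have
\[
\beta_*=\frac{u_*}{q}\log\Big(1+\frac{\log(1+q)}{u_*}\Big).
\]
This increases in $u_*$, and by concavity it decreases in $q$. For $u_*\ge1$ we get
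$\beta_*\ge2\log(1+\log\frac32)>0.68$, so the condition holds for $\alpha\ge1/3$. \qed

\end{document}
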